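# Two Prices and Surprise Sales: Maximizing Revenue in a Stochastic Communication System with Price-Anticipating Users

Claude

*Autonomous unpublished manuscript*

Abstract—**Huang and Neely proved that an Access Point (AP) with a queue needs only two prices per demand state to maximize its time-average profit, provided that users never wait for a better price. We extend this theorem to infinitesimal users who time their purchases optimally and have private values, linear waiting costs and bounded deadlines. Suppose the demand curve changes only in scale, or changes shape too rarely to be worth waiting for. Then two prices per state still approach the same profit, in every equilibrium. If also all values are allowed prices and patience does not decrease with value, no stable policy earns more. For continuous demand and rate functions, an online algorithm that needs no knowledge of the Markov statistics keeps the backlog below $B$ and loses $O(1/B)$. When the optimum requires mixing, we obtain a sharper bound in terms of the quantiles of the waiting cost. In static systems that need two prices, and when some waiting costs are small enough, we prove that this bound is optimal for a worst-case population, up to a constant factor in $B$. For example, if a fraction $\Theta(x^\alpha)$ of users have waiting cost below $x$, the optimal loss there is $\Theta(B^{-1-\alpha})$.**

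Index Terms—**Pricing, Queueing, Strategic Users, Dynamic Control, Lyapunov Analysis, Profit-Backlog Tradeoff**

## I. Introduction

We study the pricing problem of Huang and Neely [1]. An AP posts a price in each slot, queues the data that users pay to send, and transmits it at a cost over a time-varying channel. The "Optimality of Two Prices" theorem of [1] says that the optimal average profit $P^*$ can be approached with two prices per demand state, for any demand function. The online algorithm PTSA of [1] comes within $O(\log B/B)$ of $P^*$ with backlog at most $B$.

Both results assume that users ignore future prices, and [1] leaves the effect of anticipation open. The assumption matters most when two prices are needed, since a user who sees the regular price then knows that a sale will come. In an example below, one slot of patience costs PTSA two sevenths of the profit, however large its buffer.

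We allow each user to solve an optimal stopping problem, and prove three results. They involve two conditions stated in Section III. Condition (N) says that changes in the shape of the demand curve are not worth waiting for. Condition (M) says that values are allowed prices and that patience does not decrease with value.

1. Under (N), two prices per state earn arbitrarily close to $P^*$ in every equilibrium. Under (M), no stable policy earns more than $P^*$ (Theorems 1 and 2). Condition (N) always holds in the model of [1].
2. Under (N) and the continuity assumptions of PTSA, an online Surprise Sale Algorithm (SSA) loses $O(1/B)$. If the optimum requires mixing, it loses at most $\Gamma(B/C)$, where $\Gamma$ is an explicit function of the waiting cost distribution (Theorem 3).
3. In static systems that need two prices, if some waiting costs are small enough, there is a population against which every policy with average backlog $B$ loses at least $\Gamma(CB)$ (Theorem 4). Additional prices therefore cannot improve the order of the worst-case tradeoff.

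The tradeoff is well understood for users who do not anticipate. Work in [2] removes the logarithm from the bound of [1] under Markov dynamics. Work in [3] obtains logarithmic backlog by steering the queue toward the middle of a buffer, an idea we also use. For a controlled M/M/1 queue, [4] shows that loss $\epsilon$ requires backlog $\Theta(\log(1/\epsilon))$ when mixing is optimal and $\Theta(\epsilon^{-1/2})$ in the smooth concave case. Related two-price policies are studied in [5], [6].

Anticipating buyers have a separate literature. Works [7], [8] give conditions under which a seller gains nothing by making buyers wait. Our Theorem 1 adapts the argument of [8], which uses only downward incentive constraints. When low-value buyers are the patient ones, sales can instead serve to discriminate [9], [10]. Randomly timed discounts appear in [10], [11], [12]. The idea of deterring waiting by limiting the expected fall of the price comes from [13]. Works [14], [15] show that fixed or nearly fixed prices are asymptotically optimal in finite-horizon problems with forward-looking buyers, and [16] obtains optimal dynamic mechanisms with a high price and a rationed low price.

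These works do not settle our problem, for two reasons. (1) The policies of [1]–[6] are designed for users who cannot wait. (2) The models of [7]–[16] have no buffer limit that forces sales to recur. Here the AP must hold a sale before its queue empties, and yet the sale should come as a surprise. The function $\Gamma$ measures the cost of this conflict.

Sections II and III describe and discuss the model. Section IV characterizes the maximum profit. Section V presents and analyzes SSA, and Section VI proves the lower bound.

## II. Network Model

### A. States, Prices and Transmission

Let $\mathcal F_t$ be the whole history through slot $t$. The demand state $M(t)$ and channel state $S(t)$ are exogenous finite ergodic Markov chains, each Markov with respect to $\mathcal F_t$. Their steady state probabilities are $\pi_m$ and $\pi_s$.

After seeing both states, the AP chooses $p(t)\in\mathcal P\cup\{\infty\}$ and $cost(t)\in\mathcal C$, where $\mathcal P\subset[0,p_{max}]$ and $\mathcal C\subset[0,C_{max}]$. The price $\infty$ means that the AP is closed, and $\infty\cdot0=0$. The service rate is $\mu(t)=\Phi(cost(t),S(t))\in[0,\mu_{max}]$. The AP commits to a publicly known policy, which may be randomized and history dependent.

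### B. Arrival Model: Anticipating Users

*Ordinary* traffic $R_0(t)\in[0,R_{max}]$ behaves as in [1]. Its conditional law depends only on $M(t)$ and $p(t)$, and it has an arbitrary mean $F_0(M(t),p(t))$ with $F_0(m,\infty)=0$.

In addition, a *cohort* of infinitesimal users arrives in slot $t$. It is described by a measure $\nu_{M(t)}$, of mass at most $R_{max}$, on types
$$(v,c,w)\in[0,p_{max}]\times[0,p_{max}]\times\{0,\dots,W\},\qquad W\ge1.$$
Here $v$ is the value of sending, $c$ is the cost of waiting one slot, and $w$ is the longest possible wait. A user picks a stopping time $\tau\in[t,t+w]$. At $\tau$ it buys if $p(\tau)\le v$ and leaves otherwise. Its payoff is
$$[v-p(\tau)]_+-c(\tau-t). \tag{1}$$

Stopping times refer to the users' common filtration $\mathcal G_t\subset\mathcal F_t$, which includes all demand states, prices and announcements of the AP through slot $t$. Users of one type may split among several stopping times. In an *equilibrium*, every type in every cohort maximizes the expectation of (1) given $\mathcal G_t$, under the price process produced by the policy and the users' behavior.

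The *demand function* is the demand that would arise if nobody waited:
$$F(m,p)=F_0(m,p)+\nu_m\{v\ge p\}.$$
The AP knows $F$ and $\Phi$. The model of [1] is the case $\nu_m=0$.

### C. Queueing Dynamics and Other Notation

Let $R(t)$ be the total amount bought in slot $t$, so that $R(t)\le\bar R\triangleq(W+2)R_{max}$. Let $I(t)=[\mu(t)-U(t)]_+$ be the unused service. The backlog starts at $U(0)=0$ and obeys
$$U(t+1)=U(t)-\mu(t)+I(t)+R(t). \tag{2}$$
Define
$$\bar U=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,U(t),\qquad Profit_{av}=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{p(t)R(t)-cost(t)\}.$$
The queue is *stable* if $\bar U<\infty$. Stability implies $\liminf_T\mathbb E\,U(T)/T=0$.

We describe patience by a nondecreasing right-continuous function $H:[0,\infty)\to[0,1]$ such that
$$\nu_m\{w\ge1,\ c\le xp_{max}\}\le R_{max}H(x)\quad\text{for all }m,x. \tag{3}$$
The letter $C$ denotes positive constants that may change from line to line. They depend on the system, but not on $B$, the time horizon or the equilibrium.

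## III. Discussion of Model

### A. Two Conditions

Partition the demand states into *classes* such that $F(m,p)=A(m)\hat F(p)$ within each class, with $A(m)\ge0$ and one curve $\hat F\ge0$ per class. Singleton classes are always allowed. Let $\kappa$ be the largest probability, over all states, of moving to another class in one slot.

**Condition (N):** $\kappa H(2\kappa)=0$.

This holds in each of the following cases:

- Nobody can wait, as in [1]. The demand function and chains are arbitrary.
- Demand has the form $A(m)\hat F(p)$ throughout, as when $M(t)$ counts the users. The waiting costs are arbitrary and may be zero.
- All waiting costs exceed $2\kappa p_{max}$. The demand function is arbitrary.

**Condition (M):** $F_0=0$, the set $\mathcal P$ is closed, and all values lie in $\mathcal P$. Moreover, $\nu_m$ is obtained by drawing $v$ from a measure $\lambda_m$, drawing an independent uniform $\omega\in[0,1]$, and setting $c=c_m(v,\omega)$ and $w=w_m(v,\omega)$. Here $c_m$ is nonincreasing and $w_m$ is nondecreasing in $v\in[0,p_{max}]$.

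The monotonicity holds, for example, if patience is independent of value. None of our profit guarantees needs (M). We use it only to bound what other policies can earn.

### B. The Policies of [1] under Anticipation

Take one demand state, $\mathcal P=\{1,3\}$, and free service at rate $5/4$. Each cohort has mass $3/2$ with $v=1$, $w=0$, and mass $1/2$ with $v=3$, $w=1$, $c<1$. Without anticipation, using each price half of the time gives $P^*=7/4$.

If the price is chosen by a fair coin, high-value users wait whenever they see price 3. The revenue falls to $3/2$.

PTSA with parameter $V\ge15$ posts price 1 exactly when $U(t)<V/6$, if ties go to price 3. It has an equilibrium in which high-value users wait at price 3. Once the backlog reaches $V/6$, it alternately falls and rises by $5/4$, and the price alternates between 3 and 1. Waiting is then optimal and nobody pays 3. The profit is $5/4$ for every such $V$.

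This example satisfies (N) and (M), so Theorem 2 below shows that its optimal profit is still $7/4$.

## IV. Characterizing the Maximum Profit

### A. The Maximum Profit

Let $P^*$ be the supremum of the profit of stationary randomized rules whose arrival rate is at most their service rate, computed from $F$ as if nobody waited. By [1, Theorem 1], this is the optimal stable profit without anticipation.

A *plan* $a$ assigns a price $p_a(m)\in\mathcal P\cup\{\infty\}$ to each demand state, constant on classes, and a cost $cost_a(s)$ to each channel state. Its profit and drift are
$$r(a)=\sum_m\pi_mp_a(m)F(m,p_a(m))-\sum_s\pi_s\,cost_a(s),$$
$$d(a)=\sum_m\pi_mF(m,p_a(m))-\sum_s\pi_s\Phi(cost_a(s),s).$$
Both extend linearly to finite mixtures of plans. A mixture is *feasible* if $d\le0$. For $\gamma\ge0$ define
$$g_m(\gamma)=\sup_{p\in\mathcal P\cup\{\infty\}}(p-\gamma)F(m,p),\qquad g_s(\gamma)=\sup_{cost\in\mathcal C}\{\gamma\Phi(cost,s)-cost\},$$
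$$g(\gamma)=\sum_m\pi_mg_m(\gamma)+\sum_s\pi_sg_s(\gamma)=\sup_a\{r(a)-\gamma d(a)\}.$$

***Lemma 1:*** $P^*=\min_{0\le\gamma\le p_{max}}g(\gamma)$, and $P^*$ is the supremum of $r$ over feasible finite mixtures of plans.

*Proof:* Every feasible stationary rule has profit at most $g(\gamma)$, so $P^*\le\min g$. By the minimax theorem, $\min g$ is the supremum of $r-p_{max}[d]_+$ over finite mixtures. A mixture with $d>0$ becomes feasible if the AP closes just often enough to remove arrival rate $d$. This costs at most $p_{max}d$. Hence $\min g$ is at most the supremum over feasible mixtures, which is at most $P^*$. ∎

***Theorem 1:*** (Maximum Profit with Anticipation) Under (M), every policy and equilibrium with a stable queue satisfy $Profit_{av}\le P^*$.

The proof rests on a bound for one cohort, which we will use again in Section VI. Assume (M) and fix $\gamma\in[0,p_{max}]$. Write $F(m,\theta)=\lambda_m\{v\ge\theta\}$ for all $\theta\in[0,\infty]$, and let
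$$\ell_m(\theta)=g_m(\gamma)-(\theta-\gamma)F(m,\theta).$$
Then $\ell_m\ge0$. Indeed, either $F(m,\theta)=0$, or raising $\theta$ to the least price of $\mathcal P$ that is at least $\theta$ leaves the demand unchanged.

Fix $t$, $m$, $\omega$ and an event $\mathcal E\in\mathcal G_t$ of positive probability on which $M(t)=m$. Consider the user of cohort $t$ with value $v$ and index $\omega$. Let $x(v)$, $z(v)$ and $u(v)$ be its purchase probability, expected payment and expected payoff given $\mathcal E$. For $0<y<1$ put
$$\theta(y)=\inf\{v\ge\gamma:x(v)>y\},\qquad X(v)=\int_0^1 1\{\theta(y)\le v\}\,dy,$$
with $\inf\emptyset=\infty$. Note that $X(v)\ge x(v)$ for $v\ge\gamma$.

***Lemma 2:*** With this notation,
$$g_m(\gamma)-\int(z-\gamma x)\,d\lambda_m\ \ge\ \int_0^1\ell_m(\theta(y))\,dy+\int_{v\ge\gamma}(v-\gamma)(X-x)\,d\lambda_m\ \ge\ 0. \tag{4}$$

*Proof:* Stopping at once shows $u\ge0$. If $v'\le v$, then by (M) user $v$ can copy user $v'$ at no greater waiting cost. Therefore
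$$u(v)\ge u(v')+(v-v')x(v'). \tag{5}$$

Fix $v\ge\gamma$ and an integer $N$. Let $1,\dots,k$ be the indices $j<N$ with $\theta(j/N)<v$. For each, choose $v_j\in[\gamma,v]$ with $x(v_j)>j/N$ and $v_j\le\theta(j/N)+1/N$. Replacing $v_j$ by $\min_{i\ge j}v_i$ preserves these properties and makes the sequence nondecreasing. With $v_{k+1}=v$, repeated use of (5) gives
$$u(v)\ge\sum_{j=1}^k(v_{j+1}-v_j)\frac jN=\frac1N\sum_{j=1}^k(v-v_j)\ge\frac1N\sum_{j=1}^{N-1}[v-\theta(j/N)]_+-\frac1N.$$
Since $\theta(\cdot)$ is monotone, letting $N\to\infty$ gives $u(v)\ge\int_0^1[v-\theta(y)]_+dy$.

Waiting costs are nonnegative, so $z\le vx-u$. Thus $z-\gamma x\le0$ for $v<\gamma$. For $v\ge\gamma$,
$$z-\gamma x\le\int_0^1(\theta(y)-\gamma)1\{\theta(y)\le v\}\,dy-(v-\gamma)(X-x).$$
Integrating over $v$ proves (4). ∎

*Proof:* (Theorem 1) Let $\gamma$ minimize $g$. Apply Lemma 2 with $\mathcal E=\{M(t)=m\}$, and average over $\omega$ and $m$. The expected payments of cohort $t$, minus $\gamma$ times its expected purchases, are at most $\mathbb E\,g_{M(t)}(\gamma)$.

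At most $W$ earlier cohorts are still present at time $T$. Also $\gamma\mu(t)-cost(t)\le g_{S(t)}(\gamma)$, and $\sum_{t<T}(R(t)-\mu(t))\le U(T)$ by (2). Adding these bounds,
$$\sum_{t<T}\mathbb E\{p(t)R(t)-cost(t)\}\le\sum_{t<T}\mathbb E\{g_{M(t)}(\gamma)+g_{S(t)}(\gamma)\}+\gamma\,\mathbb E\,U(T)+C.$$
Divide by $T$, and let $T\to\infty$ along a sequence with $\mathbb E\,U(T)/T\to0$. ∎

### B. The Optimality of Two Prices

***Theorem 2:*** (Optimality of Two Prices with Anticipation) Assume (N). For every demand function and every $\epsilon>0$, there is a policy with the following properties:

a) Apart from closing, it uses one price in each class, except for at most one class in which it uses two.

b) Its backlog is deterministically bounded, and $Profit_{av}\ge P^*-\epsilon$ in every equilibrium.

If (M) also holds, this policy is within $\epsilon$ of every stable policy.

Even without (M), $P^*$ is the best guarantee available from $F$ and $H$ alone, because a population with $w=0$ satisfies (3) for every $H$. Equilibria for our policy are shown to exist in Section V-D.

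The policy is built from a *pair* $(a_1,a_2,\gamma)$. This consists of a sale plan $a_1$, a regular plan $a_2$ and a number $\gamma\in[0,p_{max}]$ such that:

- $p_{a_1}(m)\le p_{a_2}(m)$ for every $m$;
- the plans give the same value of $(p-\gamma)F(m,p)$ in each demand state, and the same value of $\gamma\Phi(cost,s)-cost$ in each channel state.

The *value* of the pair is $\Lambda=r(a_i)-\gamma d(a_i)$, which does not depend on $i$. The pair is *balanced* if $d(a_2)\le0\le\gamma d(a_1)$. The next lemma uses the standard basic-solution argument [17], as suggested in [1].

***Lemma 3:*** For every feasible finite mixture, there is a balanced pair whose value is at least the profit of the mixture, and whose plans differ in at most one class or one channel state.

*Proof:* Allow each class and channel state the finitely many actions used there by the mixture. Also allow each class the price $\infty$. Maximize $r$ over the probabilities of these actions, subject to $d\le0$, and let $\Lambda$ be the optimal value.

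This linear program has one constraint besides the normalizations. So at a basic optimal solution, either a single action is used everywhere, or $d=0$ and exactly one class or channel state uses two actions. In the first case take $a_1=a_2$ and $\gamma=0$.

In the second case the two basic columns are independent, so the two resulting plans satisfy $d(a_1)>0>d(a_2)$. Set
$$\gamma=\frac{r(a_1)-r(a_2)}{d(a_1)-d(a_2)},$$
so that $r(a_i)-\gamma d(a_i)=\Lambda$. Feasibility of $a_2$ gives $\gamma\ge0$. Closing part of the time makes $a_1$ feasible at a loss of at most $p_{max}d(a_1)$, which gives $\gamma\le p_{max}$. The statewise equalities hold because the plans differ in only one place, and demands within a class are proportional.

If the plans differ in a class, its prices satisfy $\hat F(p_1)>\hat F(p_2)$. If $\hat F(p_2)=0$, replace $p_2$ by $\infty$. Otherwise $p_1\le p_2$, since if $p_2<p_1$, a mixture of $p_1$ and $\infty$ would give the demand of $p_2$ with more revenue. ∎

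*Proof:* (Theorem 2) Lemmas 1 and 3 give a balanced pair of value at least $P^*-\epsilon/2$ with the prices described in (a). Run the algorithm of Section V with this pair held fixed. By Lemmas 4 and 5 below, which need no continuity, it earns at least $P^*-\epsilon/2-C/B$ with backlog at most $B$. Take $B$ large. The last claim is Theorem 1. ∎

### C. Example Showing That (N) Cannot Be Dropped

Let two demand states, High and Low, switch with probability $\kappa\in(0,1)$ in each direction. Let $\mathcal P=\{1,2\}$, let service be free at rate 2, and let each cohort have mass 1. Low cohorts have $v=1$ and $w=0$. High cohorts have $v=2$ and $w\le1$, with equality in (3) for $x\le1$. Then $P^*=3/2$, the full value of the arriving users.

Take any policy and equilibrium. In a High slot, let $h=\Pr\{p(t+1)=1\mid\mathcal G_t\}$.

- If $h<\kappa/2$, then with probability at least $\kappa/2$ the next cohort is Low and buys nothing.
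- If $h\ge\kappa/2$, each user with $w=1$ and $c\le\kappa/4$ has payoff at least $\kappa/4$. It therefore pays at most $2-\kappa/4$ on average.

Half of the slots are High, so $Profit_{av}\le P^*-\kappa H(\kappa/8)/8$. Theorem 3 matches this loss up to constant factors in $\kappa$.

## V. Achieving the Maximum Profit

SSA raises prices whenever the backlog requires it, but lowers them only when a random clock rings. For the online version we assume, as in [1], that $\mathcal P$ and $\mathcal C$ are compact and that $F$ and $\Phi$ are continuous on them. The control parameter is the buffer size $B$. Let $K=16(W+7)\max(1,\mu_{max})$.

**Clock:** Time is divided into independent cycles, each ending at the first slot in which the clock rings. A cycle passes through blocks $0,1,\dots,n+1$ with integer lengths
$$L_0=\lceil B/K\rceil,\qquad L_1\ge\dots\ge L_n\ge W+2,\qquad L_{n+1}=1,$$
where $n\ge0$ and $\sum_{j=1}^nL_j\le(W+6)B/K$. In each slot of block $j$, a fresh coin makes the clock ring with probability $h_j$. Here $h_0=0$, $h_j=2/L_j$ for $1\le j\le n$, and $h_{n+1}=1$. We also put $h_{n+2}=1$. Rings are announced to the users.

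**Admission and Transmission:** In slot $t$, draw a fresh uniform $\xi(t)\in[0,1]$. The *target* is 1 if $U(t)+\xi(t)\le B/2$, is 3 if $U(t)+\xi(t)>B-\bar R$, and is 2 otherwise.

If $t=0$ or the clock rings, the *mode* equals the target. Otherwise it is the larger of the target and the previous mode. Mode 1 follows $a_1$ and mode 2 follows $a_2$. Mode 3 closes the AP and transmits as in $a_2$.

**Learning:** Start with any pair. At times $1,2,4,\dots$, replace $\pi_m$ and $\pi_s$ by the empirical frequencies of the earlier slots. Apply Lemma 3 to an optimal mixture for these frequencies, which exists by compactness. Use the resulting pair until the next update.

### A. Performance Results

Define
$$q_k=\sup\{x\in[0,1]:H(x)\le2^{-k}\},$$
$$n(B)=\max\Big\{n\ge0:\sum_{k=1}^n\frac1{q_k}\le B\Big\},\qquad \Gamma(B)=\frac{2^{-n(B)}}{B}, \tag{6}$$
with $\sup\emptyset=0$ and $1/0=\infty$. Since $n(\cdot)$ is nondecreasing and $n(B)\le B$, we have
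$$\Gamma(B)\ge4^{-B},\qquad C\,\Gamma(B)\le\Gamma(B/C)\quad\text{for }C\ge1. \tag{7}$$
The *tuned clock* has $n=n(B/K)$ and $L_j=\lceil(W+5)/q_{n+1-j}\rceil$. These lengths meet the requirements above.

We say that the system *requires mixing* if no single plan has $d(a)\le0$ and $r(a)=P^*$.

***Theorem 3:*** Under the compactness and continuity assumptions above, for all sufficiently large $B$, SSA keeps $U(t)\le B$ for all $t$. In every equilibrium:

a) With any clock,
$$Profit_{av}\ge P^*-C/B-C\kappa H(2\kappa).$$

b) If the system requires mixing, then with the tuned clock,
$$Profit_{av}\ge P^*-\Gamma(B/C)-C\kappa H(2\kappa).$$

Under (N), the last term vanishes in both bounds.

### B. Discussion of the Tradeoff

Evaluating (6) gives the following rates.

| Waiting costs near zero | $\Gamma(B)$ | Backlog for loss $\epsilon$ |
|---|---|---|
| $H=0$ near $0$ | $e^{-\Theta(B)}$ | $\Theta(\log(1/\epsilon))$ |
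| $H(x)=\Theta(x^\alpha)$, $\alpha>0$ | $\Theta(B^{-1-\alpha})$ | $\Theta(\epsilon^{-1/(1+\alpha)})$ |
| $H(0)>0$ | $\Theta(1/B)$ | $\Theta(1/\epsilon)$ |

For $H\equiv0$, Theorem 3 gives rates of the kinds known from [2], [3], [4]. What is new is their validity under anticipation and their dependence on $H$. When a single plan is optimal we prove only (a), and we do not claim that its rate is best possible there.

### C. Proof of Performance

Let $L=\sum_{j=0}^{n+1}L_j$. For large $B$ we have $L_0\ge W$ and $\mu_{max}L\le B/8$. The AP is closed whenever $U(t)>B-\bar R$, so $U(t)\le B$ by induction.

Let $D(t)$ be the mass of users who stop in slot $t$ at a price different from the one posted when they arrived. Put
$$\eta=\sum_{j=1}^{n+2}4^{-j}H(2h_j)\le1.$$
The constants in the next two lemmas do not depend on the pair or the clock.

***Lemma 4:*** In every equilibrium,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,D(t)\le C\big(\eta/B+\kappa H(2\kappa)\big).$$

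*Proof:* Cohorts arriving in the $W$ slots before an update contribute $O(\log T)$ in total, so we ignore them.

For a slot $t$ in block $j$, let $\hat h(t)=h_{j+1}$ if $t$ is in one of the last $W$ positions of that block, and let $\hat h(t)=h_j$ otherwise. Users know $\hat h(t)$. By the conditions on the block lengths, the conditional probability of a ring in each of the next $W$ slots is at most $\hat h(t)$.

The price can fall only at a ring or a change of class. So for $t\le s<t+W$,
$$\mathbb E\{[v-p(s+1)]_+-[v-p(s)]_+\mid\mathcal F_s\}\le p_{max}(\kappa+\hat h(t)).$$
Summing over $t\le s<\tau$, the expected gain of a stopping time $\tau$ over stopping at once is at most
$$\big(p_{max}(\kappa+\hat h(t))-c\big)\,\mathbb E\{\tau-t\mid\mathcal G_t\}.$$
Thus users with $c>p_{max}(\kappa+\hat h(t))$ do not wait. The mass of cohort $t$ that waits is at most
$$R_{max}H\big(2\max(\kappa,\hat h(t))\big). \tag{8}$$

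For each cycle, let $\Xi$ be the sum of $H(2h_{j+1})$ over the blocks $j$ that it reaches. Since $(1-2/L_j)^{L_j}\le1/4$ for $1\le j\le n$, block $j$ is reached with probability at most $4^{1-j}$. Hence $\mathbb E\,\Xi\le16\eta$. At most $T/L_0+1$ cycles meet $[0,T)$.

A user counted in $D$ has waited through a change of class or a change of mode. We bound these separately.

*Changes of class.* Given $\mathcal F_t$, the class changes within $W$ slots with probability at most $W\kappa$. By (8), cohort $t$ contributes in conditional expectation at most
$$WR_{max}\big[\kappa H(2\kappa)+\hat h(t)H(2\hat h(t))\big].$$
The sum of $\hat h(t)$ over a block is at most $W+2$. So the second term in brackets sums to at most $(W+2)\Xi$ over a cycle.

*Changes of mode.* A cycle contains at most three: two increases, and one change at its ring. Each affects at most $W$ cohorts, which arrived in this cycle or the previous one. By (8), each contributes at most $WR_{max}(H(2\kappa)+\Xi+\Xi')$, where $\Xi'$ belongs to the previous cycle.

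The time average is therefore at most $C(\kappa H(2\kappa)+\eta/B+H(2\kappa)/B)$. If $\kappa\le h_1$, then $H(2\kappa)\le4\eta$. Otherwise $\kappa>h_1\ge1/B$, and $H(2\kappa)/B\le\kappa H(2\kappa)$. ∎

***Lemma 5:*** Suppose a pair of value $\Lambda$ is used for $T$ consecutive slots and is determined before the first of them. With sums over these slots, and expectations conditional on the earlier history,
$$\sum\mathbb E\{p(t)R(t)-cost(t)\}\ge T(\Lambda-C\varepsilon)-C\sum\mathbb E\,D(t)-CB, \tag{9}$$
where $\varepsilon=1/B+[d(a_2)]_++\gamma[-d(a_1)]_+$. If $d(a_1)\ge\delta$ and $d(a_2)\le-\delta$ for some $\delta\in(0,1]$, then (9) also holds with $\varepsilon=e^{-\delta B/C}$.

*Proof:* *Step 1: The committed backlog.* Let $Q(t)$ be $U(t)$ plus the mass of earlier users who are still waiting at the start of slot $t$ and whose value is at least their arrival price. Then $0\le Q(t)-U(t)\le WR_{max}$, and the increments of $Q$ are bounded in absolute value by a constant $b$. By (2),
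$$Q(t+1)-Q(t)=N(t)-\mu(t)+I(t)+e(t),\qquad|e(t)|\le D(t), \tag{10}$$
where $N(t)=R_0(t)+\nu_{M(t)}\{v\ge p(t)\}$. Given the past and the current states and decisions, $N(t)-\mu(t)$ has mean
$$d(t)\triangleq F(M(t),p(t))-\mu(t).$$

The current mode is at least the current target, and it equals the target of some slot in $[t-L,t]$. Over $L$ slots the backlog falls by at most $B/8$. Hence, for large $B$,
$$\begin{aligned}\text{mode }1&\Rightarrow Q(t)\le5B/8,&\qquad\text{mode }2\text{ or }3&\Rightarrow Q(t)\ge B/4,\\ \text{mode }3&\Rightarrow Q(t)\ge3B/4,&I(t)>0&\Rightarrow Q(t)\le B/8.\end{aligned} \tag{11}$$

*Step 2: A drift inequality.* Let $\psi:\mathbb R\to[0,1]$ be continuous, and let $\mathrm{osc}(q)=\sup_{|q'-q|\le b}|\psi(q')-\psi(q)|$. For a plan $a$, let $d_a(t)$ be the value that $d(t)$ would have under $a$. We claim
$$\Big|\sum\mathbb E\big\{\psi(Q(t))[d(a)+d(t)-d_a(t)+I(t)]\big\}\Big|\le C\sum\mathbb E\,\mathrm{osc}(Q(t))+\sum\mathbb E\,D(t)+CB. \tag{12}$$

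Use the Lyapunov function $\int_0^Q\psi$, which is at most $CB$. Its increment differs from $\psi(Q(t))(Q(t+1)-Q(t))$ by at most $b\,\mathrm{osc}(Q(t))$. Telescoping and using (10) gives (12) without the terms $d(a)-d_a(t)$.

For those terms, solve the Poisson equations of the two finite chains. This gives
$$d_a(t)-d(a)=\phi(t)-\mathbb E\{\phi(t+1)\mid\mathcal F_t\},$$
where $\phi(t)$ is a function of $(M(t),S(t))$, bounded uniformly over plans. Summation by parts bounds $|\sum\mathbb E\{\psi(Q(t))(\phi(t)-\phi(t+1))\}|$ by $C\sum\mathbb E\,\mathrm{osc}(Q(t))+C$. This proves (12).

*Step 3: Closures and unused service.* Let $J(t)=F(M(t),p_{a_2}(M(t)))$ in mode 3, and $J(t)=0$ otherwise. Take $a=a_2$ and a nondecreasing $\psi$ that equals 1 on $[3B/4,\infty)$. In modes 2 and 3 we have $d(t)-d_{a_2}(t)=-J(t)$. So (11) and (12) give
$$\sum\mathbb E\,J(t)\le\sum\mathbb E\{\psi(Q(t))d(a_2)+C\,\mathrm{osc}(Q(t))+D(t)\}+CT\psi(5B/8)+CB.$$
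Next take $a=a_1$ and a nonincreasing $\psi$ that equals 1 on $(-\infty,B/8]$. In mode 1 we have $d(t)=d_{a_1}(t)$, so
$$\sum\mathbb E\,I(t)\le\sum\mathbb E\{-\psi(Q(t))d(a_1)+C\,\mathrm{osc}(Q(t))+D(t)\}+CT\psi(B/4)+CB.$$

For the first value of $\varepsilon$, let the two functions $\psi$ move linearly between 0 and 1 on $[5B/8,3B/4]$ and $[B/8,B/4]$, respectively. Then $\mathrm{osc}\le8b/B$.

For the second value, use $\min(1,e^{\sigma(q-3B/4)})$ and $\min(1,e^{-\sigma(q-B/8)})$, with $\sigma\le1$. Then $\mathrm{osc}\le(e^{\sigma b}-1)\psi\le C\sigma\psi$. Choose $\sigma$ to be a small constant multiple of $\delta$, so that the drift terms cancel the oscillation terms.

In either case,
$$\sum\mathbb E\{J(t)+\gamma I(t)\}\le CT\varepsilon+C\sum\mathbb E\,D(t)+CB. \tag{13}$$

*Step 4: Profit.* Let $r(t)=p(t)F(M(t),p(t))-cost(t)$. A user not counted in $D$ pays exactly what it would have paid on arrival. So the left side of (9) is at least $\sum\mathbb E\{r(t)-p_{max}D(t)\}-C$.

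By the definition of a pair, $r(t)-\gamma d(t)$ is the same function of the two states in modes 1 and 2. Its steady state mean is $\Lambda$. In mode 3 it is smaller by at most $p_{max}J(t)$. Ergodicity gives
$$\sum\mathbb E\{r(t)-\gamma d(t)\}\ge T\Lambda-p_{max}\sum\mathbb E\,J(t)-C.$$
Finally, (10) gives $\sum\mathbb E\,d(t)\ge-\sum\mathbb E\{I(t)+D(t)\}-CB$. Combining these bounds with (13) proves (9). ∎

*Proof:* (Theorem 3) Let $e_k$ be the largest error in $r(a)$ or $d(a)$, over all plans, caused by using the empirical frequencies at time $2^k$. The $e_k$ are bounded and tend to zero almost surely. By Lemma 1, the pair chosen at that time has true value
$$\Lambda\ge P^*-2(1+p_{max})e_k.$$
It is balanced for the empirical frequencies, so (9) holds with $\varepsilon\le1/B+Ce_k$. Sum (9) over the $O(\log T)$ intervals between updates before time $T$, and apply Lemma 4. This proves (a).

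For (b), the set of plans is compact and none is both feasible and optimal. So there is a $\delta\in(0,1]$ such that
$$d(a)\le\delta\ \Rightarrow\ r(a)<P^*-(1+p_{max})\delta. \tag{14}$$
Suppose $2(1+p_{max})e_k\le\delta$. Then $r(a_i)\ge P^*-\delta+\gamma d(a_i)$, and (14) forces $|d(a_i)|>\delta$ for both $i$. Since $d(a_2)\le e_k$, we get $d(a_2)<-\delta$. Applying (14) to $a_2$ shows $\gamma>0$. Hence $d(a_1)\ge-e_k$, and so $d(a_1)>\delta$.

The second form of Lemma 5 thus applies with probability tending to one, and
$$Profit_{av}\ge P^*-C\big(e^{-B/C}+\eta/B+\kappa H(2\kappa)\big). \tag{15}$$
For the tuned clock, $2h_j<q_{n+1-j}$ when $1\le j\le n$. So $H(2h_j)\le2^{j-n-1}$, and this bound is trivial for $j>n$. Therefore $\eta\le2^{-n(B/K)}$, and (7) turns (15) into (b). ∎

The tuned clock needs only an upper bound $H$. For power laws even this is unnecessary. Take $n=\lfloor\sqrt{B/(K(W+2))}\rfloor$ and $L_j=\lceil B/(Kj^2)\rceil$, so that $h_j\le2Kj^2/B$ for $j\le n$. If $H(x)=O(x^\alpha)$, then $\eta=O(B^{-\alpha})$. When (N) holds and mixing is required, (15) shows that this one clock loses $O(B^{-1-\alpha})$, whatever the exponent $\alpha>0$.

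### D. Existence of an Equilibrium

***Lemma 6:*** If $\mathcal G_t$ is generated by the demand states, prices and rings, then SSA has an equilibrium, with or without learning.

*Proof:* There are finitely many records of states, rings and modes of each length. So each cohort has finitely many stopping times. A behavior assigns to each cohort and type a distribution over its allowed stopping times. With $\bar\nu=\sum_m\nu_m$, the behaviors form a product of convex weak* compact subsets of spaces $L^\infty(\bar\nu)$.

Along a given record, the masses purchased are continuous linear functions of the behavior. Because of $\xi(t)$, the probability of each mode is continuous in $U(t)$. Hence the probability of each finite record is continuous in the behavior.

The $\bar\nu$-integrated payoff of a cohort's reply is thus jointly continuous in the behavior and the reply, and linear in the reply. So the best-reply correspondence has a closed graph and nonempty convex values. By the Fan–Glicksberg theorem [18], such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Assigning optimal stopping times to the remaining null set of types gives an equilibrium. ∎

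## VI. Optimality of the Tradeoff

A *static system* has one demand state, free service at a constant rate $\mu>0$, and $\mathcal P=[0,p_{max}]$. Its demand $F$ is continuous and nonincreasing, with $F(0)\le R_{max}$ and $F(p_max)=0$. The example in [1, Section IV-C] is a static system that requires mixing.

***Theorem 4:*** For every static system that requires mixing, there is an $x_0>0$ with the following property. For every $H$ with $H(x_0)>0$, there are a constant $C$ and a population with demand $F$, satisfying (3) and (M), such that for all $B\ge1$, every policy and equilibrium with $\bar U\le B$ satisfy
$$Profit_{av}\le P^*-\Gamma(CB).$$

The policy may know the population and use any number of prices, and only its average backlog is restricted. Since $\kappa=0$, Theorem 3(b) matches this bound up to a constant factor in $B$.

*Proof:* *Step 1: A range of unprofitable prices.* Let $\gamma$ minimize $g$, and write $g_0$ and $\ell$ for $g_m(\gamma)$ and $\ell_m$. Then $P^*=\gamma\mu+g_0$. An optimal mixture of prices satisfies
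$$P^*=\mathbb E\{pF(p)\}=P^*-\mathbb E\,\ell(p)+\gamma(\mathbb E\,F(p)-\mu).$$
So $\ell=0$ on its support, and $\gamma(\mathbb E\,F(p)-\mu)=0$. One of its prices has $F(p)\le\mu$. If $\gamma=0$, that price alone would be optimal. Hence $\gamma>0$ and $\mathbb E\,F(p)=\mu$.

Any price with $F(p)=\mu$ has $\ell(p)=P^*-pF(p)>0$. So the mixture contains a price with $F(p)>\mu$. For that price $(p-\gamma)F(p)=g_0\ge0$, which shows $F(\gamma)>\mu$. By continuity we can choose $\gamma<\theta_1<\theta_2<p_{max}$ and $\ell_0>0$ such that
$$F(\theta_1)>\mu>F(\theta_2),\qquad\ell\ge\ell_0\ \text{ on }[\theta_1,\theta_2].$$
Put $\zeta=(\theta_2-\theta_1)/(2p_{max})$ and $x_0=\zeta/4$.

Let the values have tail $F$. Call $\omega$ *patient* if $\omega\le H(1)$, and for such $\omega$ set $c=p_{max}\inf\{x:H(x)\ge\omega\}$. For other $\omega$ set $c=p_{max}$. Set $w=1$ if $\omega$ is patient and $v\ge\theta_2$, and $w=0$ otherwise. This population satisfies (3) and (M).

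*Step 2: The loss in one slot.* Call slot $t$ *low* if $p(t)\le\theta_1$, *high* if $p(t)\ge\theta_2$, and *middle* otherwise. Let $h(t)$ be the probability, given $\mathcal G_t$, that slot $t+1$ is low. Let $Y(t)$ be the mass of cohort $t$ with $v\ge\theta_2$ that never buys. For each $\omega$, apply Lemma 2 to the following events.

- Slot $t$ is middle. Users with $v<\theta_2$ stop at once, so $\theta(y)\in[\theta_1,\theta_2]$ for all $y$. The left side of (4) is at least $\ell_0$.
- Slot $t$ is low. Then $X(v)=1$ for $v\ge\theta_1$. The left side of (4) is at least $(\theta_2-\gamma)\int_{v\ge\theta_2}(1-x)\,d\lambda$.
- Slot $t$ is high, $\omega$ is patient, and $c<(\theta_2-\theta_1)h(t)$. Users below $\theta_2$ do not buy, while the user with value $\theta_2$ strictly prefers to wait. So $\theta(y)=\theta_2$ for $y<\mathbb E\{h(t)\mid\mathcal E\}$. The left side of (4) is at least $\ell_0\mathbb E\{h(t)\mid\mathcal E\}$.

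On the remaining event it is nonnegative. When $h(t)>0$, the third case covers a set of $\omega$ of measure at least $H(\zeta h(t))$. Define
$$\rho(t)=1\{\text{middle}\}+1\{\text{low}\}Y(t)+1\{\text{high}\}h(t)H(\zeta h(t))+I(t).$$
Average over $\omega$, sum over cohorts, and use $\sum_{t<T}R(t)=\mu T-\sum_{t<T}I(t)+U(T)$. Since $\gamma>0$, we obtain
$$\sum_{t<T}\mathbb E\{p(t)R(t)\}\le TP^*-\frac1C\sum_{t<T}\mathbb E\,\rho(t)+\gamma\,\mathbb E\,U(T)+C. \tag{16}$$

*Step 3: The cost of ending a run of high slots.* For a high slot $t$, define $\Psi_0(t)=1$ and
$$\Psi_{i+1}(t)=h(t)H(\zeta h(t))+1\{t+1\text{ middle}\}+1\{t+1\text{ high}\}\Psi_i(t+1).$$
Choose $k_0\ge1$ with $2^{-k_0}<H(x_0)$. Then $q_k\le\zeta/4$ for $k\ge k_0$. Say that $\beta$ has *level* $k$ if $2^{-k-1}<\beta\le2^{-k}$. Let $\beta_0=2^{-k_0}$, and let $\beta_{i+1}=\beta_i(1-q_k/\zeta)$ when $\beta_i$ has level $k$. For every $h\in[0,1]$,
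$$hH(\zeta h)+(1-h)\beta_i\ge\beta_{i+1}.$$
This is clear if $\zeta h\le q_k$, and otherwise it follows from $H(\zeta h)>2^{-k}\ge\beta_i$. Since $\beta_i\le1$, induction gives
$$\mathbb E\{\Psi_i(t)\mid\mathcal G_t\}\ge\beta_i\quad\text{whenever }t\text{ is high}. \tag{17}$$

Each step multiplies $\beta_i$ by at least $3/4$. So the sequence skips no level, and it enters level $k$ above $\frac342^{-k}$. It then needs at least $\zeta/(4q_k)$ steps to leave that level. If $\beta_i$ has level $k>k_0$, it follows that $\sum_{j=k_0}^{k-1}1/q_j\le4i/\zeta$. Each term with $j<k_0$ is at most $1/q_{k_0}$, so $k-1\le n(4k_0i/\zeta)$. In all cases,
$$\beta_i\ge2^{-k_0-1-n(4k_0i/\zeta)}. \tag{18}$$

*Step 4: Runs must end.* Choose integers $T_1,T_2\le CB$ with
$$T_1F(\theta_1)-(T_1+1)\mu>4B+1,\qquad T_2\mu-(T_2+1)F(\theta_2)\ge4B+\bar RT_1+1.$$
Consider the window of $T_1+T_2$ slots starting at $t$, on the event $U(t)\le4B$. This event lies in $\mathcal G_t$, because service is constant and all purchases are $\mathcal G$-adapted. Let $s\ge t$ be the first slot that is not low.

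- Suppose $s\ge t+T_1$. The first $T_1$ cohorts buy at least $T_1F(\theta_1)-\sum Y$ within $T_1+1$ slots. So either $\sum Y\ge1$ or $U(t+T_1+1)>4B$.
- Suppose $s<t+T_1$ and $s$ is middle. Then $\rho(s)\ge1$.
- Suppose $s<t+T_1$ and $s$ is high. Then $U(s)\le4B+\bar RT_1$. A run of $T_2$ high slots from $s$ admits at most $(T_2+1)F(\theta_2)$, so it has $\sum I\ge1$. Hence the sum of $\rho$ over $[s,s+T_2]$ is at least $\Psi_{T_2}(s)$, and (17) applies.

Together these cases give
$$\sum_{t'=t}^{t+T_1+T_2-1}\mathbb E\,\rho(t')\ge\beta_{T_2}\big(1-\Pr\{U(t)>4B\}-\Pr\{U(t+T_1+1)>4B\}\big).$$
By Markov's inequality and $\bar U\le B$, each probability has upper time average at most $1/4$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\rho(t)\ge\frac{\beta_{T_2}}{2(T_1+T_2)}.$$
Insert this in (16), along a sequence with $\mathbb E\,U(T)/T\to0$. By (18), the loss is at least $2^{-n(CB)}/(CB)=\Gamma(CB)$ for a large enough $C$. ∎

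The proof also shows why sales must be random. If the price path is deterministic, then $h(t)\in\{0,1\}$, and (17) holds with every $\beta_i$ equal to $H(\zeta)>0$. Against this population, such a policy loses $\Omega(1/B)$ even when $\Gamma(B)$ is exponentially small.
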